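# The Cost of Message Bias in MacKay–Neal Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much capacity a regular MacKay–Neal code loses on the binary symmetric channel when its message bits are independent but biased. The code has row weights $K,L\ge3$ and column weights $C>K$ and $L$. For all but finitely many triples $(K,C,L)$ and every bias, we prove an explicit formula for the conditional entropy and for the threshold of optimal block decoding. For the remaining triples we prove it when the bias is weak enough or strong enough. The loss is strictly positive. It vanishes as the $2K$-th power of a weak bias, and as the $L$-th power of the information rate when the bias is strong. The proof does not need the convexity on which interpolation methods rely, and which these codes lack.

---

Error-correcting codes are usually analyzed on the premise that the message has been compressed. A decoder can instead exploit the redundancy left in the message. According to Shannon [1], this need not cost anything: the information carried by each transmitted bit may still approach the channel capacity. The MacKay–Neal (MN) codes [2], a variant of Gallager's codes [3], were designed for this situation, since they treat a sparse message and sparse noise on the same footing. The message bias also serves to adjust their rate [4].

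Kabashima, Murayama and Saad [5] found by the replica method that MN codes with small fixed degrees reach Shannon's bound for unbiased messages. For biased messages they solved the saddle-point equations numerically and obtained critical rates practically on the bound. Van Mourik, Saad and Kabashima [6] later observed that the argument for saturation fails in this case, because the parity checks are then biased too. Gallager's entropy argument [3] shows that some loss follows, but does not determine it.

On the rigorous side, Kasai has recently proved that unbiased MN codes with $K=L=3$ achieve capacity, both under optimal decoding [7] and under iterative decoding with spatial coupling [8]. We know of no rigorous determination of the threshold for biased messages. The interpolation arguments that give exact thresholds for other sparse codes [9–11] require the contribution of a check to be convex in the overlaps. An MN check contributes $q_1^Kq_2^L$, with separate overlaps for message and noise, and this function is not convex.

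In this Letter we determine what the bias costs. A first-moment count, based on an inequality of Kasai [7], shows that an undecodable system has small overlaps. A cavity argument then shows that, at such overlaps, distant checks give no information about a new check. The entropy can therefore be computed on a tree. A local bound and a first-moment count were combined for the erasure channel in [12]. We also borrow the random-order chain rule of [13], the pinning device of [14], and the comparison of degraded boundary conditions used in [15].

Fix $K,L\ge3$ and $C>K$, and put $R=K/C$ and $N=RM$. Each of $M$ checks has $K$ message sockets and $L$ noise sockets. There are $N$ message bits with $C$ sockets each, and $M$ noise bits with $L$ sockets each. Independent uniform matchings of the two socket types give a graph $G$, and matrices $A$ and $B$ with entries reduced modulo 2.

The message $\xi\in\{\pm1\}^N$ and the noise $\zeta\in\{\pm1\}^M$ have independent entries, with means $\mu\in(0,1)$ and $\theta=1-2p\in(0,1)$ respectively. The receiver knows $G$ and the syndrome $z$, which in Boolean notation is $A\xi+B\zeta$. If $B$ is invertible, $z$ is equivalent to the received word $B^{-1}A\xi+\zeta$. As in the Hamiltonian of [5], we work with $z$ and do not assume invertibility. Write $X=(\xi,\zeta)$, let $\nu$ be its posterior law, and set

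$$h_M=H(X\mid z,G)/M .$$

Limits are taken as $M\to\infty$ with all other parameters fixed. Probabilities include the choice of $G$, and logarithms are natural.

Let $\phi(a)$ be the entropy of a spin with mean $a$, and let

$$\psi(a)=\ln2-\phi(a)=\sum_{k\ge1}\gamma_ka^{2k},\qquad \gamma_k=\frac1{2k(2k-1)} .$$

The capacity is $\psi(\theta)$ and the information rate is $\rho=R\phi(\mu)$. Define $\theta_R\in(0,1)$ by $\psi(\theta_R)=R\ln2$. This is Shannon's threshold for unbiased messages.

We shall use an equivalent *channel picture*. Take $U$ uniform on $\{\pm1\}^{N+M}$, and reveal its syndrome and the componentwise product $UX$. Since $UX$ is independent of $X$, estimating $U$ is the same problem as estimating $X$ from $z$.

A symmetric channel $x$ is described by the law of its reliability $\lambda\in[0,1]$, the absolute posterior mean of a uniform input spin. Put

$$m_k(x)=\mathbb E\lambda^{2k},\qquad q(x)=m_1(x),\qquad I(x)=\sum_k\gamma_km_k(x).$$

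The check operation $x\boxtimes y$ multiplies independent reliabilities. The variable operation $x\circledast y$ combines independent observations of one spin. Both respect degradation, every $m_k$ decreases under degradation, and [16]

$$I(x\circledast y)+I(x\boxtimes y)=I(x)+I(y).\tag{1}$$

Let $c_a$ have constant reliability $a$. Let $e_t$ have reliability 1 with probability $t$, and 0 otherwise. Belief propagation with a fraction $t$ of the checks is described by the iteration

$$\begin{aligned}
\hat x_1&=e_t\boxtimes x_1^{\boxtimes(K-1)}\boxtimes x_2^{\boxtimes L}, &\quad x_1&\leftarrow c_\mu\circledast\hat x_1^{\circledast(C-1)},\\
\hat x_2&=e_t\boxtimes x_1^{\boxtimes K}\boxtimes x_2^{\boxtimes(L-1)}, &\quad x_2&\leftarrow c_\theta\circledast\hat x_2^{\circledast(L-1)},
\end{aligned}\tag{2}$$

started at $x_1=x_2=c_0$. Let $g_r(t)$ be the value of $I(x_1^{\boxtimes K}\boxtimes x_2^{\boxtimes L})$ after $r$ steps. It increases with $r$ to a limit $g(t)$. Define

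$$\Gamma(\mu,\theta)=\int_0^1g(t)\,dt,\qquad h^*=\rho-\psi(\theta)+\Gamma(\mu,\theta).$$

The first step gives $\Gamma\ge\psi(\mu^K\theta^L)>0$, which is Gallager's bound on the loss.

**Theorem.** *Let $K,L\ge3$, $C>K$ and $\mu\in(0,1)$.*

*(a) For every $\theta\in(0,1)$ we have $\liminf h_M\ge h^*$. If $h^*>0$, every decoder recovers the message with probability tending to 0.*

*(b) There are a finite set $\mathcal E$ of triples and numbers $\varepsilon=\varepsilon(K,C,L)>0$ with the following property. Suppose that $(K,C,L)\notin\mathcal E$, or $\mu\le\varepsilon$, or $\mu\ge1-\varepsilon$. Then $h_M\to\max(0,h^*)$ for every $\theta\in(0,1)$. The equation*

$$R\phi(\mu)=\psi(\theta)-\Gamma(\mu,\theta)\tag{3}$$

*has a smallest root $\theta_c\in(0,\theta_R]$. The optimal probability of recovering the whole message tends to 1 for $\theta>\theta_c$ and to 0 for $\theta<\theta_c$. No triple with*

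$$\theta_R^{\,L-2}\,(1.4K^2+L^2)<1\tag{4}$$

*belongs to $\mathcal E$.*

*(c) For every fixed triple, the loss of capacity at the threshold satisfies*

$$\Gamma(\mu,\theta_c)\sim\tfrac12\theta_R^{2L}\mu^{2K}\quad(\mu\to0),\qquad \Gamma(\mu,\theta_c)\sim\tfrac12(2\rho)^L\quad(\mu\to1).$$

For example, $(K,C,L)=(3,30,6)$ satisfies (4).

We begin the proof by revealing the checks in random order. Fix a check $o$, and let $\mathcal A$ contain each other check independently with probability $t$. The chain rule gives

$$h_M=\rho+\phi(\theta)-\int_0^1s_M(t)\,dt,\qquad s_M(t)=H(z_o\mid G,\mathcal A,z_{\mathcal A}).\tag{5}$$

With probability $1-o(1)$, the neighborhood of $o$ that reaches $r$ layers of checks beyond it is a tree. Forget all checks outside this tree and, in the channel picture, discard the observations at its leaves. The entropy of $z_o$ can only increase, and it becomes $\ln2-g_r(t)+o(1)$. Hence

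$$\limsup s_M(t)\le\ln2-g(t),\qquad\text{and so}\qquad\liminf h_M\ge h^*.\tag{6}$$

We also need the concentration statement

$$-M^{-1}\ln\nu(X)-h_M\to0\quad\text{in probability}.\tag{7}$$

To see it, write $\nu(X)=P(X)/P(z\mid G)$. Flipping one spin changes both the numerator and the denominator by bounded factors. For fixed $G$, the bounded-differences inequality therefore concentrates $-\ln\nu(X)$ around its mean, the conditional entropy for that graph. Switching two edges alters at most two syndrome bits, so it changes this mean by at most $2\ln2$. The bounded-differences inequality for random matchings [17] completes the proof of (7).

Next we count the configurations that compete with $X$. Let $D(a\|w)$ be the relative entropy between spins of means $a$ and $w$. Define the upper semicontinuous function

$$F(a,b)=\inf_{0\le w,w'<1}\Big\{\ln\big(1+w^3w'^3|a|^{K-3}|b|^{L-3}\big)+3D(|a|\,\|\,w)+3D(|b|\,\|\,w')\Big\}.$$

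**Lemma 1.** *Take a fixed sign pattern whose message and noise parts have means $a$ and $b$. Multiplying $X$ by it preserves the syndrome with probability at most $M^{O(1)}e^{M(F(a,b)-\ln2)}$. Moreover, for an absolute constant $c>0$,*

$$F(a,b)\le\psi(a)\psi(b)/\ln2,\tag{8}$$

$$F(a,b)\le|a|^K|b|^L,\tag{9}$$

$$\psi(b)-F(a,b)\ge c\,(2-|b|-|a|^K)\qquad\text{if }|b|\ge3/8.\tag{10}$$

*Proof.* The flipped sockets of each type form a uniform subset. By the method of types, the probability is at most

$$M^{O(1)}\exp\Big(M\max_P\,[H(P)-K\phi(a)-L\phi(b)]\Big).$$

Here $P$ ranges over laws of $K+L$ spins with product 1. Symmetrizing increases entropy, so we may assume that the first $K$ spins have mean $a$ and the others have mean $b$. Let $P_0$ be the product law with the same means, except that three spins of the first group have mean $\pm w$ and three of the second have mean $\pm w'$, with the signs of $a$ and $b$. The inequality $D(P\|P_0)\ge-\ln P_0(\text{product}=1)$ rearranges to the first claim.

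Kasai's inequality [7, Lemma 1], written in terms of means, states that

$$\inf_{-1<w,w'<1}\big\{\ln(1+w^3w'^3)+3D(a\|w)+3D(b\|w')\big\}\le\psi(a)\psi(b)/\ln2 .$$

For $a,b\ge0$, replacing a negative $w$ by 0 lowers the expression by at least $\ln(1-|w|^3)-\frac32\ln(1-w^2)\ge0$. The same holds for $w'$. The infimum may thus be restricted to $w,w'\ge0$, and (8) follows for all $K,L\ge3$. Letting $w\to|a|$ and $w'\to|b|$ gives (9).

For (10), put $s=(1-|b|)/(1+|b|)$. Let $w\to|a|$ and $w'\to(1-s^{2/3})/(1+s^{2/3})$. We have $\ln(1+|a|^Kw'^3)\le\ln(1+w'^3)-\frac12(1-|a|^K)w'^3$, and direct substitution then gives

$$\psi(b)-F\ge2\ln(1+s)-\ln(1+3s^{4/3})+\tfrac12(1-|a|^K)w'^3 .$$

The difference of logarithms is positive for $0<s<1$, since $s+s+s^2>3s^{4/3}$. It is asymptotic to $2s$ as $s\to0$. Finally, $s\le5/11$ keeps $w'$ away from 0. ∎

Taking $a=1$ in Lemma 1 shows that $\mathbb E|\ker B|\le M^{O(1)}$. Given $\xi$ and $z$, there are at most $|\ker B|$ possible noise vectors. If $h^*>0$, then by (6) and (7) we have $\nu(X)\le e^{-Mh^*/2}$ with probability $1-o(1)$. Any guess of $\xi$ therefore succeeds with probability at most $o(1)+e^{-Mh^*/2}\,\mathbb E|\ker B|$. This proves (a).

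The order parameters are the overlaps $a=N^{-1}\sum_i\xi_i\xi_i'$ and $b=M^{-1}\sum_j\zeta_j\zeta_j'$ of two configurations. Let $\phi_\mu(a)=H(\sigma'\mid\sigma)$ for two spins that both have mean $\mu$ and satisfy $\mathbb E\sigma\sigma'=a$. Set $\phi_\mu(a)=-\infty$ if no such pair exists. Then

$$\phi_\mu(a)\le\min\{\phi(\mu),\phi(a)\},\qquad\phi(\mu)-\phi_\mu(a)\ge\tfrac12(a-\mu^2)^2,$$

the second by Pinsker's inequality. Define

$$\Sigma(a,b)=R\phi_\mu(a)+\phi_\theta(b)-\ln2+F(a,b),$$

$$\mathcal O=\{(a,b):\ \Sigma(a,b)>0,\ \ \Sigma(a,b)\ge\rho-\psi(\theta)\}.$$

**Lemma 2.** *Suppose that $h_M\to h>0$ along a subsequence. Then $\mathcal O$ is nonempty. Along that subsequence, the overlaps of two independent samples from $\nu$ lie in any given neighborhood of $\mathcal O$ with probability tending to 1.*

*Proof.* We may take the samples to be $X$ and a sample $X'$ from $\nu$. The triples $(G,z,X)$ and $(G,z,X')$ have the same law. So, with probability $1-o(1)$, both samples have empirical means $(\mu,\theta)+o(1)$, and $\nu(X')\le e^{-M(h-o(1))}$ by (7).

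Now $X$ is independent of $G$. Count the $X'$ that have these means, have the same syndrome as $X$, and have overlaps in a given closed set. By Lemma 1 and upper semicontinuity, their expected number is at most $e^{M(\max\Sigma+o(1))}$, with the maximum taken over that set. A closed set disjoint from $\{\Sigma\ge h\}$ therefore has vanishing probability. Finally, $\{\Sigma\ge h\}\subset\mathcal O$, because $h\ge h^*\ge\rho-\psi(\theta)$. ∎

For $(a,b)\in\mathcal O$, write $\eta=R\min\{\phi(a),\phi(\mu)\}$. The two conditions defining $\mathcal O$ give, respectively,

$$\max\{\psi(b),\psi(\theta)\}<\eta+F(a,b),\tag{11}$$

$$\rho-R\phi(a)+\tfrac12(b-\theta^2)^2\le F(a,b),\qquad\tfrac12(b-\theta^2)^2\le F(a,b).\tag{12}$$

From (8) and (11) we get $\psi(b)\phi(a)/\ln2<R\phi(a)$, so $\psi(b)<R\ln2$. Then $F\le R\psi(a)$, and (11) gives $\psi(\theta)<R\ln2$. Thus

$$|b|<\theta_R\quad\text{and}\quad\theta<\theta_R\qquad\text{whenever }(a,b)\in\mathcal O.\tag{13}$$

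We now show that the iteration (2) forgets a weak boundary condition. Call $Q=(Q_1,Q_2)$ *admissible* if

$$\frac{3\mu^2}{2+\mu^2}\le Q_1\le1,\qquad\frac{3\theta^2}{2+\theta^2}\le Q_2\le1,$$

$$\Lambda:=Q_1^{K-2}Q_2^{L-2}\,(CKQ_2^2+L^2Q_1^2)<1.$$

The two lower bounds hold in particular when $Q_1\ge\mu$ and $Q_2\ge\theta$. We refer to message bits as type 1 and to noise bits as type 2.

**Lemma 3.** *Let $Q$ be admissible. Take the depth-$r$ tree around $o$, with any set of the other checks deleted. Give its leaves of type $i$ independent channels with $q\le Q_i$. Then every upward message from a variable of type $i$ has $q\le Q_i$. The information in the messages to $o$, and in their $\boxtimes$-product, exceeds its value for leaves $c_0$ by $O(\Lambda^r)$, uniformly in these choices.*

*Proof.* For $c_u\circledast c_v$ one finds $1-q=(1-u^2)(1-v^2)/(1-u^2v^2)$. Hence $1-q(x\circledast y)\ge(1-q(x))(1-q(y))$ in general. If the bounds hold at one level, a type 1 message at the next level has

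$$q\le\mu^2+(1-\mu^2)\,CQ_1^{K-1}Q_2^L\le\mu^2+(1-\mu^2)\,Q_1/3\le Q_1 .$$

The middle step uses $\Lambda<1$ and $K\ge3$. Type 2 is treated in the same way.

Let $x$ be a degraded version of $x'$. The moment series for $I$ and the identity (1) give

$$\begin{aligned}0\le I(x'\boxtimes y)-I(x\boxtimes y)&\le q(y)\,[I(x')-I(x)],\\ I(x'\circledast y)-I(x\circledast y)&\le I(x')-I(x).\end{aligned}\tag{14}$$

The messages produced by leaves $c_0$ are degraded versions of the others. Let $\delta_i$ be the largest difference in $I$ among the type $i$ messages at a given level, and put $\Delta=KQ_2\delta_1+LQ_1\delta_2$. Changing the inputs one at a time, (14) bounds the differences at the next level by

$$\delta_1'\le CQ_1^{K-2}Q_2^{L-1}\Delta,\qquad\delta_2'\le LQ_1^{K-1}Q_2^{L-2}\Delta .$$

Thus $\Delta'\le\Lambda\Delta$. The difference for the product at $o$ is at most $Q_1^{K-1}Q_2^{L-1}\Delta$. ∎

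The cavity step joins the last two lemmas.

**Lemma 4.** *Suppose that $\mathcal O$ is empty, or that $a\le Q_1$ and $b\le Q_2$ throughout $\mathcal O$ for some admissible $Q$. Then $h_M\to\max(0,h^*)$.*

*Proof.* By (6), it suffices to show that any subsequential limit $h>0$ equals $h^*$. By Lemma 2, $\mathcal O$ is then nonempty. Enlarge each $Q_i<1$ slightly, keeping $Q$ admissible. For each such $i$, two samples from $\nu$ now have type $i$ overlap at most $Q_i-2\epsilon$ with probability $1-o(1)$, for some $\epsilon>0$.

Fix $t<1$ and $r\ge1$. Expose $\mathcal A$, and explore the depth-$r$ tree around $o$, continuing only through checks in $\mathcal A$. Expose all edges of its inner variables, but leave unmatched the check sockets that lead to its leaves. There are at most $k=k(r)$ of these. With probability $1-o(1)$, no node has been met twice. Next expose all checks of $\mathcal A$ outside the tree, together with their syndrome bits. Let $W$ denote everything exposed so far.

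Call the remaining variable sockets *free*. Since $t<1$, there are $\Theta(M)$ of each type with probability $1-o(1)$. Given $W$, the leaves are attached to uniformly chosen distinct free sockets. Up to $o(1)$ in total variation, these choices are independent and fall on distinct variables. The inner spins are independent of $W$ and of all other spins.

We make the leaf spins nearly independent by revealing a bounded number of further spins. Draw independent pairs $\Pi_1,\Pi_2,\dots$ of uniform free sockets, one of each type, and let $Y_n$ be the two spins at $\Pi_n$. Put

$$W_n=(W,\Pi_1,Y_1,\dots,\Pi_n,Y_n),\qquad d_n=H(Y_{n+1}\mid W_n,\Pi_{n+1}).$$

By exchangeability, $d_n$ is nonincreasing, and it lies in $[0,2\ln2]$. For any integer $T\ge1$ there is thus an $n\le kT$ with $d_n-d_{n+k}\le2\ln2/T$. Condition on $W_n$ and on the next $k$ positions. The mean relative entropy of the law of $(Y_{n+1},\dots,Y_{n+k})$ from the product of its marginals is

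$$kd_n-\sum_{l=0}^{k-1}d_{n+l}\le\frac{2k\ln2}{T}.$$

Realize the leaves by taking one socket from each of these $k$ pairs. Given $W_n$ and their positions, the leaf spins are then independent up to mean total variation $O(\sqrt{k/T})$. Their absolute means are independent draws from the reliability laws of two channels $x_1^0,x_2^0$. Here $x_i^0$ is defined by the absolute mean, given $W_n$, of the spin at a uniform free socket of type $i$.

We claim that $q(x_i^0)\le Q_i$ with probability $1-o(1)$. We may assume $Q_i<1$. Two samples from $\nu$ are independent of $\mathcal A$. Apart from $O(1)$ exceptions, the free sockets are those of the checks outside $\mathcal A$. All variables of one type have equal degree. By Chebyshev's inequality, the overlap of the samples on the free sockets of type $i$ therefore differs from their full overlap by $o(1)$ in probability. So the event $\mathcal B$ that it exceeds $Q_i-\epsilon$ satisfies $\mathbb E\,\nu^{\otimes2}(\mathcal B)=o(1)$.

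Conditioning $\nu$ on the at most $2n$ revealed spins raises the probability of $\mathcal B$, averaged over their values $\sigma$, to at most

$$\sum_\sigma\min\Big\{\nu(\sigma),\frac{\nu^{\otimes2}(\mathcal B)}{\nu(\sigma)}\Big\}\le4^n\sqrt{\nu^{\otimes2}(\mathcal B)} .$$

The expected overlap of two samples is the average of the squared conditional means. Given $(G,z,W_n)$, this average over the free sockets is therefore at most $Q_i-\epsilon+o(1)$ in probability. Conditional Jensen's inequality gives the same bound given $W_n$ alone, which proves the claim.

Revealing extra spins can only lower $s_M(t)$. Conditional entropy is uniformly continuous on the fixed finite alphabet of the tree. We may therefore apply Lemma 3 to each realization of the tree and of $W_n$, and obtain

$$\liminf s_M(t)\ge\ln2-g_r(t)-O(\Lambda^r)-\omega_r(T),$$

where $\omega_r(T)\to0$ as $T\to\infty$. Let $T\to\infty$ and then $r\to\infty$. Together with (6), this gives $s_M(t)\to\ln2-g(t)$ for every $t<1$. By (5), $h=h^*$. ∎

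It remains to find admissible pairs. The parameters fall into four cases, which we treat separately. In each we may assume that $\mathcal O$ is nonempty, so that (13) applies.

First suppose that (4) holds, and take $Q=(1,\theta_R)$. Since $\theta_R^2\le2\psi(\theta_R)=2R\ln2$, we have $CK\theta_R^2\le1.4K^2$. Thus $\Lambda<1$ for every $\mu$. For fixed $K$, condition (4) fails for only finitely many pairs $(C,L)$. Indeed, $\theta_R\le\theta_{K/(K+1)}<1$, and $\theta_R\to0$ as $C\to\infty$.

Second, fix the degrees and let $\mu\to0$. Let $(a,b,\theta)$ be any limit of points of $\mathcal O$ and their noise parameters. By (8), (12) and (13),

$$R\psi(a)+\tfrac12(b-\theta^2)^2\le\psi(a)\psi(b)/\ln2,\qquad|b|\le\theta_R,\quad\theta\le\theta_R .$$

If $a\ne0$, this forces both $|b|=\theta_R$ and $b=\theta^2\le\theta_R^2$, a contradiction. Hence $a\to0$ uniformly over $\mathcal O$ and over $\theta$. The pair $Q=(Q_1,1)$, with a small fixed $Q_1$, works for all small $\mu$.

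The last two cases use a dichotomy for points of $\mathcal O$. If $|b|\ge3/8$, then (10), (11) and (13) give

$$\phi(a)\ge\eta>c\,(1-\theta_R)+c\,(1-|a|^K).\tag{15}$$

If $|b|<3/8$, then $F\le|b|^3\le\frac34\psi(b)$. Now (11) gives $\psi(b)<4\eta$ and $F<3\eta$, and (11) and (12) yield

$$b^2<8\eta,\qquad\theta^2<8\eta,\qquad\rho\le4R\phi(a).\tag{16}$$

Third, fix the degrees and let $\mu\to1$. Then $\eta\le\rho\to0$, so (15) is impossible. By (16), $b$ and $\theta$ tend to 0 uniformly. The pair $Q=(1,Q_2)$, with a small fixed $Q_2$, works for all $\mu$ near 1.

Fourth, let $K$ be large. All constants in this case are absolute, and in particular independent of $C$, $L$, $\mu$ and $\theta$. We use the bound $\phi(a)\le c_1(1-|a|)^{0.9}$. Since $\phi(\theta_R)\ge\ln2/(K+1)$, it gives $\theta_R\le1-K^{-2}$.

Suppose that (15) holds with $|a|^K>1/2$, and put $u=1-|a|$. Then

$$c_1u^{0.9}>c\,(K^{-2}+Ku/2)\ge\tfrac c2K^{0.7}u^{0.9},$$

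which is false for large $K$. So (15) implies $\eta>c/2$. Every point of $\mathcal O$ with $\eta\le c/2$ therefore satisfies (16).

Put $\kappa=K^{-0.9}$. If $\mu\le1-\kappa$, and $a\le1-\kappa$ throughout $\mathcal O$, take $Q=(1-\kappa,\theta_R)$. Since $\sup_LL^2\theta_R^{L-2}=O(K^4)$, we get $\Lambda=O(K^4e^{-K^{0.1}})<1$.

Otherwise either $\phi(\mu)=O(K^{-0.81})$, or some point of $\mathcal O$ has $\phi(a)=O(K^{-0.81})$ and hence satisfies (16). Either way, $\rho=O(RK^{-0.81})$. Since $\eta\le\rho$, every point of $\mathcal O$ now satisfies (16), so $|b|\le1/8$ and $\theta^2<8\rho$. By (9) and (12), $|b-\theta^2|\le\sqrt{2|b|^3}\le|b|/2$, so $b\le2\theta^2<16\rho$. The pair $Q=(1,16\rho)$ has

$$\Lambda=CK(16\rho)^L+L^2(16\rho)^{L-2}=O(K^{-0.43})<1 .$$

Lemma 4 thus applies to every bias once $K$ exceeds an absolute constant. For smaller $K$, the first case leaves finitely many triples, which form $\mathcal E$. The second and third cases cover weak and strong bias for these. This proves the entropy formula in (b).

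We turn to the threshold. For $\theta'<\theta$,

$$0\le h_M(\theta')-h_M(\theta)\le\phi(\theta')-\phi(\theta).$$

The first inequality is degradation in the channel picture. The second holds because adding independent noise cannot decrease $H(z\mid G)$. So $\max(0,h^*)$ is continuous and nonincreasing in $\theta$. It is positive for small $\theta$, and it vanishes for $\theta\ge\theta_R$ by (13).

Let $\theta_c=\sup\{\theta:h^*>0\}$. The function $\Gamma$ is an increasing limit of continuous nondecreasing functions of $\theta$, so it is left-continuous. Hence $h^*(\theta_c)=0$, and $\theta_c$ is the smallest root of (3). Below it, decoding fails by (a).

Now let $\theta>\theta_c$, and choose $\epsilon>0$ with $(1-\epsilon)\theta>\theta_c$. In the channel picture, erase each observation of a noise bit with probability $\epsilon$. The result can be degraded to the model with parameter $(1-\epsilon)\theta$, so its conditional entropy is $o(M)$.

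We use [7, Lemma 7]: for any random binary vector sent through $c_\theta$, the optimal expected number of bit errors is at most its conditional entropy after such erasures, divided by $2\epsilon\psi(\theta)$. Apply this conditionally on $G$, the syndrome and the observations of the message bits. It follows that $X$ and a posterior sample $X'$ have overlap $b\to1$ in probability.

By Lemma 1, the expected number of syndrome-preserving patterns with means $(a,b)$ is at most

$$M^{O(1)}\exp\big\{M\phi(a)\,[R-\psi(b)/\ln2]\big\}.$$

So $b\to1$ forces $|a|\to1$. Both messages have mean $\mu+o(1)$, which gives $a\ge2\mu-1-o(1)$. Hence $a\to1$, and $X$ and $X'$ differ in $o(M)$ places.

Such a difference must be empty. A set of $n\ge1$ flipped bits occupies $v$ sockets, where $3n\le v\le(C+L)n$. To preserve the syndrome, these must lie in at most $v/2$ checks. For $n\le\delta M$ with $\delta$ small, this has probability at most

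$$\binom M{\lfloor v/2\rfloor}\Big(\frac v{2M}\Big)^v\le\Big(\frac{c_2n}M\Big)^{3n/2},$$

where $c_2$ depends on the degrees. There are at most $(2eM/n)^n$ such sets, and the sum over $1\le n\le\delta M$ tends to 0. Thus $X'=X$ with probability tending to 1, which completes the proof of (b).

For (c), take $Q_1=3\mu^2/(2+\mu^2)$ and $Q_2=3\theta^2/(2+\theta^2)$. This pair is admissible when $\mu\theta$ is small. By (14) and the bound $I\le q$, every iterate of (2) has

$$I(x_1)-\psi(\mu)\le CQ_1^{K-1}Q_2^L,\qquad I(x_2)-\psi(\theta)\le LQ_1^KQ_2^{L-1}.$$

One more use of (14) gives $0\le\Gamma-\psi(\mu^K\theta^L)\le\Lambda Q_1^KQ_2^L$. Therefore

$$\Gamma(\mu,\theta)=\tfrac12\mu^{2K}\theta^{2L}+O(\mu^{4K-4}\theta^{4L-4}).\tag{17}$$

As $\mu\to0$, the bounds $\rho\le\psi(\theta_c)\le R\ln2$ give $\theta_c\to\theta_R$. As $\mu\to1$, (16) gives $\theta_c\to0$, and then (3) and (17) give $\theta_c^2\sim2\rho$. Substituting in (17) proves (c). ∎

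The integral defining $\Gamma$ can be evaluated whenever an admissible pair exists, and so for all $\theta<\theta_c$ in the setting of (b). By Lemma 3, the iteration (2) converges to a fixed point uniformly in $t$. Its moments $u_k=m_k(x_1)$ and $v_k=m_k(x_2)$ are therefore continuous and nondecreasing in $t$. At this fixed point, put

$$\begin{aligned}\Psi(t)={}&R\big[\psi(\mu)-I(c_\mu\circledast\hat x_1^{\circledast C})\big]+\psi(\theta)-I(c_\theta\circledast\hat x_2^{\circledast L})\\&+KI(\hat x_1)+LI(\hat x_2)-(K+L-1)\,t\,g(t).\end{aligned}$$

To compute an increment of $\Psi$, change the factors $\hat x_i$ one at a time and use (1). The other factors combine to a channel lying between the two values of $x_i$ in the degradation order. Refining the partition of $[0,1]$ gives the Stieltjes identity

$$d\Psi=\sum_k\gamma_k\Big[Ku_k\,d(tu_k^{K-1}v_k^L)+Lv_k\,d(tu_k^Kv_k^{L-1})-(K+L-1)\,d(tu_k^Kv_k^L)\Big]=g(t)\,dt .$$

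Since $\Psi(0)=0$, we obtain $\Gamma=\Psi(1)$. With this value, $h^*$ is the usual replica-symmetric (Bethe) entropy [9,18], evaluated at the belief-propagation fixed point. Equation (3) equates it with the zero entropy of the ferromagnetic solution.

To summarize, a biased message always costs a regular MN code with $K,L\ge3$ some capacity. Under the hypotheses of (b), the cost is exactly the redundancy $\Gamma$ that can be detected locally in the syndrome. It is of high order at both ends of the bias range, which is consistent with the near-saturation seen in [5].

We have not computed $\mathcal E$, and we do not know whether it can be taken empty. In particular, for the code $(K,C,L)=(3,6,3)$ simulated in [5], we have proved the exact threshold only for weak and strong bias. At intermediate bias we have only the converse (a); at $\mu=0.78$, for instance, it gives a loss of more than $0.005$ bits per transmitted bit. All results concern optimal decoding. Codes with $K\le2$ or $L\le2$, other noise types and irregular constructions remain to be treated.

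**References**

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[2] D. J. C. MacKay, IEEE Trans. Inf. Theory **45**, 399 (1999).

[3] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[4] A. Zahr and G. Liva, arXiv:2510.14843.

[5] Y. Kabashima, T. Murayama and D. Saad, Phys. Rev. Lett. **84**, 1355 (2000).

[6] J. van Mourik, D. Saad and Y. Kabashima, Phys. Rev. E **66**, 026705 (2002).

[7] K. Kasai, *MacKay–Neal codes achieve capacity under MAP decoding*, arXiv:2610.10277.

[8] K. Kasai, *Spatially coupled MacKay–Neal codes achieve capacity on BMS channels at fixed degrees*, arXiv:2609.15526.

[9] A. Montanari, IEEE Trans. Inf. Theory **51**, 3221 (2005).

[10] A. Giurgiu, N. Macris and R. Urbanke, IEEE Trans. Inf. Theory **62**, 5281 (2016).

[11] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018).

[12] C. Méasson, A. Montanari and R. Urbanke, IEEE Trans. Inf. Theory **54**, 5277 (2008).

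[13] T. Austin and M. Podder, J. Stat. Phys. **170**, 932 (2018).

[14] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, Proc. SODA (2012).

[15] E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy, Proc. COLT (2021).

[16] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008), Ch. 4.

[17] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (Cambridge University Press, 1999).

[18] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, IEEE Trans. Inf. Theory **60**, 7389 (2014).
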